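\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sq}{\mathsf{q}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\KL}{KL}

\title{How many time modes does Doob's $h$-function need?\\ Sharp bounds in dimension and accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of Doob's $h$-function of a variance-preserving diffusion model by a sum of $K$ products of a function of time and a function of space. The analysis of the WEIRDO guidance estimator uses such an expansion, with about $dL^{3/2}$ Chebyshev modes for accuracy $\eps=e^{-L}\le1/d$ in dimension $d$. We determine the optimal $K$ up to constants, on a fixed time window, in the worst case over bounded weights and over the data, for every $d$ and every $\eps$ below a constant. For data in the ball of radius $\sqrt d$ it is $\sqrt d\,L^{3/2}$. Polynomials attain this order, and time functions tailored to the instance cannot beat it. For data in the cube $[-1,1]^d$ the order is multiplied by $\log\log D/\log D$, where $D=16+d/L$. For data in the ball with intrinsic dimension $k$, and $L\le d$, it is $L^2+kL^{3/2}/\sqrt d$, which decreases with the ambient dimension. In each case the answer is $\sqrt d\,L^{3/2}$ times the precision with which one noisy point reveals its noise level. For $\eps\lesssim1/d$ the same orders hold for the score and, with weights in $[1/2,1]$, for the guidance.
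\end{abstract}

\section{Introduction}

A score-based diffusion model generates samples from a law $p_0$ on $\R^d$ by reversing the Ornstein--Uhlenbeck process $dX_\tau=-X_\tau\,d\tau+\sqrt2\,dB_\tau$, $X_0\sim p_0$, on $[0,T]$. Inference-time alignment asks for samples from $q_0\propto w\,p_0$ instead, where the weight $w$ encodes a reward. The required change of the reverse drift is twice the guidance $g^*$, where
\[
 g^*=\nabla\log h^*,\qquad h^*(t,x)=\E[w(X_0)\mid X_{T-t}=x].
\]
The $h$-function depends on time as well as on space, and a model for it has to represent both.

\citet{suchkov} estimates $h^*$ on a window of times by least squares with a weak residual penalty. One ingredient of his rate is that time does not act as a further dimension. He shows that $h^*$ is analytic in $t$ and replaces it by an expansion
\begin{equation}\label{eq:sep}
 \sum_{j=1}^K\phi_j(t)\,c_j(x)
\end{equation}
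in Chebyshev polynomials $\phi_j$. On a fixed window, and for a truncation error $\eps\le1/d$, his choice is $K\asymp d\log^{3/2}(1/\eps)$. This number multiplies the width, the sparsity and the entropy bound of his networks. The estimator in his rate experiment is itself of the form \eqref{eq:sep}.

We ask how small $K$ can be. The question extends beyond Chebyshev polynomials. A learned time embedding with a linear read-out has the form \eqref{eq:sep}. So does linear interpolation between models stored at $K$ noise levels, and so does a family of $K$ time-independent networks, each serving its own range of noise levels.

The answer is the product of a frequency and a duration. The frequency is $\sqrt d\log^{3/2}(1/\eps)$. At a fixed $x$, the posterior of $X_0$ can change within a time $1/d$, but we show that the sampler rarely visits a point while this happens there. The duration is the length of time over which a point $x$ remains plausible. If $x$ reveals its own noise level, the coefficients $c_j(x)$ only have to be right on a short interval, and the same modes can be reused across the window. The duration depends on the geometry of the data, and we compute it in three cases (Table~\ref{tab}).

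\paragraph{Contribution.} All statements concern a fixed window and bounded weights.
\begin{itemize}
\item Our main result gives matching upper and lower bounds on the worst-case $K$, jointly in the dimension, the intrinsic dimension and the accuracy (Theorem~\ref{thm:main}). One sinusoidal dictionary serves a whole class of instances. The lower bound allows arbitrary measurable $\phi_j$ and $c_j$ chosen for the instance, and it already applies at a small constant accuracy.
\item Consequently the exponent $3/2$ in Suchkov's truncation is optimal, even for $d=1$. His factor $d$ is not. For $\eps\le1/d$, polynomials of degree $O(\sqrt d\log^{3/2}(1/\eps))$ approximate $h^*$ in all the first-order norms that his analysis uses (Theorem~\ref{thm:poly}).
\item For $\eps\lesssim1/d$ we transfer the matching bounds to the score and, for weights in $[1/2,1]$, to the guidance (Corollary~\ref{cor:guid}).
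\end{itemize}

\subsection*{Related work}

\textbf{Approximation in time.} The closest work is the space-time approximation lemma of \citet{suchkov}. It bounds the width of a strip of analyticity uniformly over a spatial box and gives no lower bound. \citet{oko} and \citet{chang} construct network approximants for the score and the $h$-function. \citet{gatmiry} approximate the score by low-degree polynomials in time along trajectories of the probability flow, whereas $x$ is held fixed here.

\textbf{Noise levels.} \citet{song} space the noise levels at relative distance of order $d^{-1/2}$, using a heuristic about overlapping Gaussian shells. \citet{xun} prove that a sampler with polynomially many queries to an approximate score must visit $\widetilde\Omega(\sqrt d)$ noise levels. That is a statement about algorithms and does not bound $K$. The idea that a high-dimensional point betrays its noise level underlies the analyses of denoisers without time input by \citet{sun} and \citet{kadkhodaie}. For bounded coordinates, \citet{kotekal} showed that the noise variance can be estimated from $d$ observations to precision $\log\log d/\log d$, and no better. Our factor for the cube comes from this phenomenon. We prove the versions with exponentially small error probability that we need.

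\textbf{Widths and Gaussian mixtures.} Moving fronts are a classical obstacle to separated expansions in model reduction \citep{ohlberger,greif}. Our fronts are analytic and change their steepness as they move, so we isolate them through their complex poles. We also use moment matching by Gauss quadrature, as in \citet{wu}, and soft covering \citep{wyner}.

\section{Setup}

\textbf{Notation and conventions.} We index everything by reverse time $t<T$ and write $\mu_t=e^{-(T-t)}$, $\sigma_t^2=1-\mu_t^2$ and $\alpha_t=\mu_t/\sigma_t^2$. For a law $\sq$ on a Euclidean space, $\sq_t$ is the density of $\mu_t\Xi+\sigma_tZ$, where $\Xi\sim\sq$ and $Z$ is an independent standard Gaussian vector. For the data law $p_0$ this density is called $\rho_t$, and $s=\nabla\log\rho_t$ is the score. For a bounded, possibly vector-valued $f$ put
\[
 H_f(t,x)=\E[f(X_0)\mid\mu_tX_0+\sigma_tZ=x],
\]
so that $h^*=H_w$. Weights are measurable and normalized to $0<w\le1$.

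The window $I=[t_0,t_1]\subset(0,T)$ has length $\ell>0$. Put $\varkappa=(T-t_1)/4$ and $I^+=[t_0-\varkappa,t_1+\varkappa]$. The positive constants $c,C,m_0,\eps_0$, and those hidden in $\asymp$, depend only on $\ell$ and $T-t_1$ and may change from line to line.

\textbf{Number of modes.} Let $\|F\|^2=\ell^{-1}\int_I\int|F|^2\rho_t\,dx\,dt$. A function \emph{has $K$ terms} if it is of the form \eqref{eq:sep} with measurable scalar $\phi_j$ and measurable $c_j$. We write $\rank_\eps(F)$ for the least $K$ such that $\|F-R\|\le\eps$ for some $R$ with $K$ terms.

\textbf{Classes of data.} Let $\Pc_\square$ be the laws on $[-1,1]^d$, which is Suchkov's assumption. For an integer $1\le k\le d$, let $\Pc_k$ be the laws on the ball $\{|x_0|\le\sqrt d\}$ whose support lies within distance $\sqrt k$ of a union of at most $e^k$ linear subspaces of dimension at most $k$. This is our notion of intrinsic dimension. It includes every support in the ball that is covered by $e^k$ balls of radius $\sqrt k$. The class $\Pc_d$ consists of all laws on the ball, and it contains $\Pc_\square$.

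Below, $\Pc$ stands for any of these classes. For $L\ge1$ its \emph{resolution} is
\begin{equation}\label{eq:Delta}
 \Delta(L)=\frac{\log\log(16+d/L)}{\log(16+d/L)}\ \text{ for }\Pc_\square,\qquad
 \Delta(L)=\min\Big\{1,\frac kd+\sqrt{\frac Ld}\Big\}\ \text{ for }\Pc_k.
\end{equation}
In both cases $\Delta$ is nondecreasing, $\Delta(2L)\le C\Delta(L)$, and $c/\sqrt d\le\Delta\le1$.

\section{Regularity in time}

The radius of analyticity of $h^*(\cdot,x)$ varies greatly with $x$. Instead of bounding it uniformly, we average the time derivatives against $\rho_t$.

\begin{proposition}[Time derivatives]\label{prop:gevrey}
Let $p_0\in\Pc_d$ and $m\ge1$. There is a function $\theta_m\ge1$ on $I^+\times\R^d$ such that, for all $|f|\le1$, $t\in I^+$ and $0\le j\le m$,
\[
 |\partial_t^jH_f(t,x)|\le j!\,\theta_m(t,x)^j,\qquad
 \|\theta_m(t,\cdot)\|_{L^{8m}(\rho_t)}\le C\sqrt{dm}.
\]
\end{proposition}

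Thus the $m$-th derivative has norm at most $(C\sqrt d\,m^{3/2})^m$, a Gevrey bound of order $3/2$. The square root of $d$ appears because the time derivative of the Gaussian log-likelihood is a sum of $d$ centred terms. Taking $m\asymp\log(1/\eps)$ leads to the following truncation.

\begin{theorem}[Polynomials in time]\label{thm:poly}
Let $p_0\in\Pc_d$, $0<w\le1$ and $L=\log(1/\eps)\ge1$. There is a polynomial $h_K$ in $t$ of degree $K\le C\sqrt d\,L^{3/2}$, with coefficients smooth in $x$, such that $\|h_K-h^*\|_{L^4(\rho_t)}\le\eps$ for all $t\in I$. If $\eps\le1/d$, it can be chosen so that $\nabla(h_K-h^*)$ and $\partial_t(h_K-h^*)$ satisfy the same bound.
\end{theorem}

Both results are proved in Appendix~\ref{app:reg}.

\section{From a noisy point to its noise level}

The next two statements explain \eqref{eq:Delta}. A single draw from $\rho_t$ determines $t$ to within a multiple of $\Delta$, and some data laws allow nothing better.

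\begin{proposition}[Reading the time]\label{prop:read}
For $p_0\in\Pc$ and $L\ge1$ there is a measurable map $\hat t:\R^d\to I$ such that $\rho_t\{|\hat t-t|>C\Delta(L)\}\le e^{-L}$ for all $t\in I$.
\end{proposition}

For the converse we keep one direction free. Let $\ee=d^{-1/2}(1,\dots,1)$. Given laws $\sa$ on $[-\sqrt d/2,\sqrt d/2]$ and $\sq$ on $\R^d$, let $\sa\oplus\sq$ be the law of $A\ee+\Xi-(\Xi\cdot\ee)\ee$, where $A\sim\sa$ and $\Xi\sim\sq$ are independent.

\begin{proposition}[Hiding the time]\label{prop:hide}
Let $m\ge m_0$ and $0<\delta\le c\Delta(m)$. There is a law $\sq$ such that $\sa\oplus\sq\in\Pc$ for every $\sa$, and such that every interval $J\subseteq I$ of length $\delta$ admits a probability density $\omega_J$ with
\begin{equation}\label{eq:hide}
 \int(\omega_J-e^m\sq_t)_+\,dx\le\tfrac14\qquad\text{for all }t\in J.
\end{equation}
\end{proposition}

The proofs are in Appendix~\ref{app:noise}.

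\section{Moving fronts and main result}

The hard instances are built from a one-dimensional problem. Between two atoms the posterior switches across a steep front, and the front moves with $t$. In the next statement, $H_f(t,y)$ is the posterior mean for the one-dimensional data law $\sa$.

\begin{proposition}[Moving fronts]\label{prop:front}
There is an interval $J_0\subseteq I$, depending only on the window, with the following property. Let $m\ge m_0$ and cut $J_0$ into intervals of equal length $\delta$. Then there are a law $\sa$ on $[-\sqrt d/2,\sqrt d/2]$, a function $|f|\le1$, an interval $Y$ with $|Y|\le C\sqrt{dm}$, and a collection of at least half of the intervals, called hard, such that:
\begin{enumerate}
\item[(i)] $\sa_t(y)\ge e^{-Cm}/|Y|$ on $J_0\times Y$;
\item[(ii)] if $J$ is hard, $E\subseteq J$ has measure at least $\delta/8$, and $R$ has at most $c\,\delta\sqrt d\,m^{3/2}$ terms, then
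\[
 \frac1{\delta|Y|}\int_E\int_Y|H_f-R|^2\,dy\,dt\ge e^{-41m}.
\]
\end{enumerate}
\end{proposition}

\begin{theorem}[Number of time modes]\label{thm:main}
Let $d\ge1$, let $\Pc$ be $\Pc_\square$ or $\Pc_k$, and let $\eps\le\eps_0$ and $L=\log(1/\eps)$. Put
\[
 K^*=\sqrt d\,L^{3/2}\,\Delta(L).
\]
\begin{enumerate}
\item[(i)] There is a set of at most $CK^*$ sines and cosines, depending only on $(\Pc,\eps)$ and the window, with the following property. For every $p_0\in\Pc$ and $0<w\le1$, some expansion \eqref{eq:sep} in these functions is within $\eps$ of $h^*$ in $L^2(\rho_t)$ for all $t\in I$.
\item[(ii)] There are $p_0\in\Pc$ and a weight $1/2\le w\le1$ with $\rank_\eps(h^*)\ge cK^*$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{Worst-case number of time modes, up to constants, on a fixed window for $L=\log(1/\eps)\le d$. For $L\ge d$ every row becomes $\sqrt d\,L^{3/2}$.}\label{tab}
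\medskip
\begin{tabular}{ll}
\hline
Data & Number of modes\\
\hline
ball of radius $\sqrt d$ & $\sqrt d\,L^{3/2}$\\
cube $[-1,1]^d$ & $\sqrt d\,L^{3/2}\log\log D/\log D$, \ $D=16+d/L$\\
intrinsic dimension $k$ & $L^2+kL^{3/2}/\sqrt d$\\
\hline
\end{tabular}
\end{table}

\paragraph{Proof sketch.} Complete proofs are in Appendices~\ref{app:front} and~\ref{app:main}.

Step 1 (frequency). By Proposition~\ref{prop:gevrey}, removing the temporal frequencies of $h^*$ above $C\sqrt d\,L^{3/2}$ costs at most $\eps$.

Step 2 (duration). By Proposition~\ref{prop:read}, we may first replace $h^*(\cdot,x)$ by a function of period $C\Delta$ that agrees with it near $\hat t(x)$. Only $CK^*$ harmonics survive, which gives (i).

Step 3 (fronts). Take $m\asymp L$. A front can travel $\sqrt{dm}$ times its own width per unit of time without leaving the region of non-negligible density. An operator of norm $e^{Cm}$, acting in space only, narrows it by a further factor $m$ and does not increase the number of terms. The narrowed front takes $\delta\sqrt d\,m^{3/2}$ nearly orthogonal positions in a time $\delta$. A packet of fronts with random signs retains this count and carries a mass that does not decay with $d$.

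Step 4 (reuse). We place the fronts along $\ee$ and hide the time in the other directions. The coefficients $c_j(x)$ must then be accurate on a set of times of measure $c\Delta$, which gives (ii).

\section{From the $h$-function to the guidance and the score}

\begin{corollary}\label{cor:guid}
Let $\eps\le\eps_0/d$, and let $K^*$ be as in Theorem~\ref{thm:main}. Then
\[
 \sup_{p_0\in\Pc,\ 1/2\le w\le1}\rank_\eps(g^*)\asymp K^*,\qquad
 \sup_{p_0\in\Pc}\rank_\eps(s)\asymp K^*.
\]
Moreover, for some $p_0\in\Pc$ and $1/2\le w\le1$, every positive $h$ of the form \eqref{eq:sep} that is $C^1$ in $x$ and satisfies $\|\nabla\log h-g^*\|\le\eps$ has $K\ge cK^*$.
\end{corollary}

The last statement applies to any positive fit in a tensor-product class, however the fit and its time basis are obtained from the data. In a fixed dimension, a worst-case error $n^{-a}$ for its log-gradient, with $a>0$ fixed, therefore requires at least of the order of $\log^{3/2}n$ modes. This is the number that Suchkov prescribes for a sample of size $n$.

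\section{Discussion and limitations}

\textbf{Linear expansions.} Our lower bounds concern the form \eqref{eq:sep}. They do not bound the size of a network that mixes $t$ and $x$ nonlinearly, and they are not statistical lower bounds. Theorem~\ref{thm:poly} improves the truncation in time but leaves the exponent of $n$ in Suchkov's rate unchanged.

\textbf{Constants.} We have not tracked the dependence on the window. The bounds are for the worst case, and the hard instance depends on $\eps$. They refer to the variance-preserving coordinates, since a time-dependent rescaling of $x$ changes the meaning of \eqref{eq:sep}.

\textbf{Intrinsic dimension.} Suchkov expects low-dimensional structure to help through approximation. For the time variable this is now quantified. Once $d\ge\max\{L,k^2/L\}$, the number of modes is of order $L^2$, free of both $d$ and $k$. The cost of the spatial coefficients is a separate question.

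\appendix

\section{Regularity and truncation in time}\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:gevrey}]
By Bayes' rule, $H_f=\int fe^{u_t}dp_0/\int e^{u_t}dp_0$, where we choose
\[
 u_t(x,x_0)=
 \begin{cases}
 -d\log\sigma_t-|x-\mu_tx_0|^2/(2\sigma_t^2),&m\le d,\\
 \alpha_t\,(x\cdot x_0-\mu_t|x_0|^2/2),&m>d.
 \end{cases}
\]
The two expressions differ by a term free of $x_0$. For $t\in I^+$, both extend holomorphically to the disc $|z-t|\le\varkappa$, where $|\partial_z^2u_z|\le C(d+|x|^2)$. Put
\[
 \Theta=|\partial_tu_t|+C_0\sqrt{d+|x|^2},
\]
with $C_0$ so large that $\Theta\ge\max\{1,1/\varkappa\}$ and $\Theta^2\ge\sup|\partial_z^2u_z|$. Then $|u_z-u_t|\le3/2$ for $|z-t|\le1/\Theta$. By Cauchy's estimate, the Taylor coefficients $b_j$ of $e^{u_z-u_t}$ at $z=t$ satisfy $b_0=1$ and $|b_j|\le(5\Theta)^j$.

Write $\langle\cdot\rangle$ for the posterior mean at $(t,x)$, and set $\vartheta=5\langle\Theta^m\rangle^{1/m}$. Jensen's inequality gives $\langle|b_j|\rangle\le\vartheta^j$ for $j\le m$. The Taylor coefficients $\beta_j$ of $H_f$ obey
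\[
 \beta_j=\langle fb_j\rangle-\sum_{i=1}^j\langle b_i\rangle\beta_{j-i},
\]
so $|\beta_j|\le(2\vartheta)^j$ by induction. Take $\theta_m=2\vartheta$.

By Jensen's inequality again, it remains to bound the $L^{8m}$ norm of $\Theta$ when $x_0\sim p_0$ and $x=\mu_tx_0+\sigma_tZ$. The norm of $|x|$ is at most $C\sqrt{d+m}\le C\sqrt{dm}$. If $m\le d$, then
\[
 \partial_tu_t=\frac{\dot\sigma_t}{\sigma_t}(|Z|^2-d)+\frac{\dot\mu_t}{\sigma_t}\,Z\cdot x_0 .
\]
The standard moment bounds for chi-squared and Gaussian variables bound its norm by $C(\sqrt{dm}+m)\le C\sqrt{dm}$. If $m>d$, then $|\partial_tu_t|\le C\sqrt d\,(|x|+\sqrt d)$, whose norm is at most $C\sqrt{d(d+m)}\le C\sqrt{dm}$.
\end{proof}

We filter with a kernel built from the usual iterated cutoff \citep[\S1.3]{hormander}. Let $\sinc z=\sin z/z$. For a sufficiently large constant $C_1$ put
\[
 \lambda=C_1\sqrt{dm},\qquad r=\frac1{e^2\lambda},\qquad\Omega=\frac{e^2m}r\asymp\sqrt d\,m^{3/2},\qquad
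 W(u)=\frac{\sin2\Omega u}{\pi u}\,\sinc^m\frac{\Omega u}m .
\]
The Fourier transform of $W$ is the convolution of $\mathbf 1_{[-2\Omega,2\Omega]}$ with a probability measure on $[-\Omega,\Omega]$. It vanishes outside $[-3\Omega,3\Omega]$ and equals $1$ near zero. Hence $\int W=1$, and $\int u^jW(u)\,du=0$ for $1\le j<m$. The bounds $|W|\le2\Omega/\pi$ and $|W(u)|\le e^{-2m}(r/|u|)^m/(\pi|u|)$ give
\begin{equation}\label{eq:W}
 \int_{|u|>r}|W(u)|\,(|u|/r)^{m-1}du\le e^{-2m},\qquad\int|W|\le11m .
\end{equation}
All convolutions below are in time.

\begin{lemma}[Filtering]\label{lem:filter}
Let $p_0\in\Pc_d$. Let $F$ be defined on $\R\times\R^d$ and $C^m$ in $t$ on $I^+$, and put $\bar F(x)=\sup_t|F(t,x)|$. Suppose that, for $t\in I^+$ and $j\le m$,
\[
 \|\bar F\|_{L^8(\rho_t)}\le A,\qquad\|\partial_t^jF(t,\cdot)\|_{L^8(\rho_t)}\le A\,j!\,\lambda^j .
\]
Then $\|(W*F-F)(t,\cdot)\|_{L^4(\rho_t)}\le CAe^{-m}$ for all $t\in I$.
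\end{lemma}

\begin{proof}
Let $|t'-t|\le r$, so that $t'\in I^+$. Joint convexity of $(a,b)\mapsto a^2/b$ and a Gaussian integral give
\[
 \int\frac{\rho_t^2}{\rho_{t'}}\le\Big(1-\frac{(\sigma_{t'}^2-\sigma_t^2)^2}{\sigma_{t'}^4}\Big)^{-d/2}\exp\frac{d(\mu_t-\mu_{t'})^2}{2\sigma_{t'}^2-\sigma_t^2}\le e^{Cdr^2}\le C .
\]
By Cauchy--Schwarz, $\|\cdot\|_{L^4(\rho_t)}\le C\|\cdot\|_{L^8(\rho_{t'})}$.

Let $Q$ be the Taylor polynomial of $F$ at $t$ of degree $m-1$. The moment conditions on $W$ give
\[
 (W*F-F)(t)=\int W(u)\,(F-Q)(t-u)\,du .
\]
For $|u|\le r$, the integral form of the remainder bounds the $L^4(\rho_t)$ norm of $(F-Q)(t-u)$ by $CA(\lambda r)^m=CAe^{-2m}$. For $|u|>r$, the norm is at most $A(m+1)(|u|/r)^{m-1}$, by the triangle inequality. By \eqref{eq:W} the total is at most $CAme^{-2m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $F=\chi h^*$, where $\chi(t)\in[0,1]$ is a smooth cutoff equal to $1$ on $I^+$ and supported within $2\varkappa$ of $I$. By Proposition~\ref{prop:gevrey}, Lemma~\ref{lem:filter} applies to $F$ with $A=1$.

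It also applies to $\nabla F$ and $\partial_tF$, with $A=Cdm$. Indeed, with $\iota(x_0)=x_0/\sqrt d$,
\[
 \nabla h^*=\alpha_t\sqrt d\,(H_{w\iota}-H_wH_\iota).
\]
Since $\alpha_t$ is analytic, Leibniz's rule gives $|\partial_t^j\nabla h^*|\le C\sqrt d\,j!\,(C\theta_m)^j$. Also $|\partial_t^{j+1}h^*|\le j!\,2^j\theta_{m+1}^{j+1}$. On the support of $\chi$ the envelopes are $|\nabla h^*|\le C\sqrt d$ and $|\partial_th^*|\le C\sqrt d\,(|x|+\sqrt d)$. The latter holds because $\partial_th^*$ is the posterior covariance of $w$ with $\partial_tu_t$, for the second form of $u_t$.

Let $h_K$ be the Taylor polynomial of $W*F$ at $t_0$ of degree $K=\lceil3e^2\Omega\ell\rceil+2m$. Bernstein's inequality states that a bounded function with spectrum in $[-3\Omega,3\Omega]$ has $j$-th derivative at most $(3\Omega)^j$ times its supremum. Apply it to $W*F$, $W*\nabla F$ and $W*\partial_tF$. Since $(3\Omega\ell)^j/j!\le e^{-2m}$ for $j\ge K$, each of the three Taylor remainders on $I$ is at most $11me^{-2m}$ times the corresponding envelope. Each error is therefore at most $CAe^{-m}$ in $L^4(\rho_t)$. Take $m=\lceil CL\rceil$, using $d\le e^L$ for the derivatives.
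\end{proof}

\section{Reading and hiding the time}\label{app:noise}

\begin{proof}[Proof of Proposition~\ref{prop:read}]
The map $t\mapsto\sigma_t^2$ is bi-Lipschitz on $I$, so it suffices to estimate $\sigma_t^2$. We may assume that $d/L$ exceeds a large constant, since otherwise $\Delta\ge c$. We condition on $x_0$ and write $x=\mu_tx_0+\sigma_tZ$.

\emph{The class $\Pc_k$.} Let $V_i$ be the subspaces, and put $\hat\sigma^2=d^{-1}\min_i\operatorname{dist}(x,V_i)^2$. Write $x_0=a+a'$ with $a\in V_{i_0}$ and $|a'|\le\sqrt k$, and let $y=\mu_ta'+\sigma_tZ$. If $\Pi_i$ is the projection onto $V_i+V_{i_0}$, then
\[
 |y|^2-\max_i|\Pi_iy|^2\le d\hat\sigma^2\le|y|^2 .
\]
By Gaussian concentration and a union bound, with probability at least $1-e^{-L}$,
\[
 \max_i|\Pi_iZ|^2\le C(k+L),\qquad|a'\cdot Z|\le C\sqrt{kL},\qquad\big||Z|^2-d\big|\le C\sqrt{dL}.
\]
On this event $|\hat\sigma^2-\sigma_t^2|\le C(k+\sqrt{dL})/d$.

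\emph{The class $\Pc_\square$.} Let $\hat\varphi(\xi)=d^{-1}\sum_je^{\ii\xi x_j}$. Its mean is $\varphi(\xi)=A(\xi)e^{-\sigma_t^2\xi^2/2}$, where $A$ is the characteristic function of a law on $[-1,1]$. Since $\E x_j^2\le1$,
\[
 \E\sup_{[-1,1]}|\hat\varphi-\varphi|\le\int_{-1}^1\E|\hat\varphi'-\varphi'|\le2/\sqrt d .
\]
By the bounded differences inequality, the supremum is at most $\kappa=4\sqrt{L/d}$ with probability at least $1-e^{-L}$. Enumerate a countable dense family of pairs $(A,\sigma^2)$ with $\sigma^2\in[0,1]$. Select the first pair whose function is within $2\kappa$ of $\hat\varphi$ on $[-1,1]$, or an arbitrary pair if there is none.

On the good event, label the true and the selected pairs so that $\varsigma=\sigma_2^2-\sigma_1^2\ge0$, and suppose $\varsigma>0$. The entire function $F(\xi)=A_1(\xi)-A_2(\xi)e^{-\varsigma\xi^2/2}$ satisfies $|F|\le5\kappa$ on $[-1,1]$. With $R=6/\varsigma$,
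\[
 |F(\ii R)|\ge e^{2R}-e^R\ge1,\qquad|F(\xi)|\le e^{253R}\quad\text{for }|\xi|\le9R .
\]
Apply Hadamard's three-circles theorem to $F((z+1/z)/2)$, with radii $1$, $r_1=R+\sqrt{R^2+1}$ and $er_1\le9R$. The point $z=\ii r_1$ is mapped to $\ii R$, so
\[
 \log\frac1{5\kappa}\le253R\log(9R).
\]
Thus $R\ge c\log(d/L)/\log\log(d/L)$, that is, $\varsigma\le C\Delta(L)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Let $G_t$ be the density of $\mathcal N(0,\sigma_t^2I_d)$, for any $t<T$. The Gaussian data law $\Gamma^u=\mathcal N(0,(1-e^{-2u})I_d)$ satisfies $\Gamma^u_t=G_{t-u}$. A random $u$ therefore hides $t$, and our task is to imitate $\Gamma^u$ within the class.

Step 1 (mixing). Suppose that laws $\sq^u$, $0\le u\le2\delta$, satisfy
\begin{equation}\label{eq:imitate}
 \int(G_{t-u}-B\sq^u_t)_+\le\tfrac18\qquad\text{for all }t\in I .
\end{equation}
Put $\sq=(2\delta)^{-1}\int_0^{2\delta}\sq^udu$. For $J=[t',t'+\delta]$ put $\omega_J=\delta^{-1}\int_{t'-\delta}^{t'}G_\tau\,d\tau$. If $t\in J$, then $2\sq_t\ge\delta^{-1}\int_{t'-\delta}^{t'}\sq_t^{t-\tau}d\tau$. Convexity gives
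\begin{equation}\label{eq:mixed}
 \int(\omega_J-2B\sq_t)_+\le\tfrac18 .
\end{equation}
For densities $P,Q$ and $B>1$, Markov's inequality yields
\[
 \int(P-BQ)_+\le P\{P>BQ\}\le\frac{\KL(P\|Q)+1}{\log B}.
\]
Hence, for $m\ge m_0$, the bound $\KL(G_{t-u}\|\sq_t^u)\le m/20$ implies \eqref{eq:imitate} with $B=e^m/2$, and so it implies \eqref{eq:hide}.

Step 2 ($\Pc_k$ with $k\le\sqrt{md}$). Here $\delta\le2c\sqrt{m/d}$. Let every $\sq^u$ be the point mass at zero. Then $\KL(G_{t-u}\|G_t)\le Cd\delta^2\le m/20$ for small $c$, and $\sa\oplus\sq$ is carried by a line.

Step 3 ($\Pc_k$ with $k>\sqrt{md}$). Here $\delta\le2ck/d$, and $k\ge\sqrt{m_0}$ is large. Let $\sq^u$ be the law of $\Xi\,\mathbf 1\{|\Xi|^2\le32\delta d\}$ with $\Xi\sim\Gamma^u$. Since $\E|\Xi|^2\le4\delta d$, this law is within total variation $1/8$ of $\Gamma^u$. Thus \eqref{eq:mixed} holds with $B=1$.

Let $\hat\sq$ be the empirical law of $\lfloor e^k\rfloor$ independent draws from $\sq$. Cauchy--Schwarz and the identity $\int G_t(x-a)^2/G_t(x)\,dx=e^{|a|^2/\sigma_t^2}$ give
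\[
 \E\|\hat\sq_{t_1}-\sq_{t_1}\|_{L^1}^2\le\E\int\frac{(\hat\sq_{t_1}-\sq_{t_1})^2}{G_{t_1}}\le\frac{\exp(32\delta d/\sigma_{t_1}^2)}{\lfloor e^k\rfloor}\le\frac1{256}.
\]
Fix draws for which the $L^1$ distance is at most $1/16$. Adding noise does not increase it, so the same bound holds for all $t\in I$. Hence $\hat\sq$ satisfies \eqref{eq:hide}. The law $\sa\oplus\hat\sq$ is carried by at most $e^k$ planes, and it lies in the ball because $32\delta\le1/4$.

Step 4 ($\Pc_\square$). Let $n=\lfloor1/(256\delta)\rfloor$, and let $V$ follow the $n$-point Gauss--Hermite quadrature law. Then $V$ has the first $2n-1$ moments of $\mathcal N(0,1)$, and $|V|\le2\sqrt n$. Let $\sq^u$ have independent coordinates distributed as $\sqrt{1-e^{-2u}}\,V$. They lie in $[-1/4,1/4]$, so $\sa\oplus\sq\in\Pc_\square$.

In one coordinate, let $\Lambda$ be the ratio of $\sq^u_t$ to $G_{t-u}$, and let $\varrho=\mu_t^2(1-e^{-2u})/\sigma_{t-u}^2\le C\delta$. Mehler's formula and Cram\'er's inequality $|\mathrm{He}_j(y)|\le1.09\sqrt{j!}\,e^{y^2/4}$ for the Hermite polynomials give
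\[
 \|\Lambda-1\|_{L^2(G_{t-u})}^2=\sum_{j\ge2n}\varrho^j\,\frac{(\E\,\mathrm{He}_j(V))^2}{j!}\le3(e\varrho)^{2n}.
\]
Next, $\log_+(1/\Lambda)\le|\Lambda-1|\,(1+\log_+(1/\Lambda))$ and $\log_+(1/\Lambda(y))\le C(1+y^2)$. By Cauchy--Schwarz, summed over the coordinates,
\[
 \KL(G_{t-u}\|\sq_t^u)\le Cd\,(C\delta)^n .
\]
Put $D=16+d/m$. For $\delta\le c\log\log D/\log D$ and small $c$, we have $n\ge\log D/(512c\log\log D)$ and $\log(1/(C\delta))\ge\frac12\log\log D$. Hence $(C\delta)^n\le D^{-1/(1024c)}$, and the divergence is at most $m/20$ once $c$ is small enough.
\end{proof}

\section{Moving fronts}\label{app:front}

This appendix proves Proposition~\ref{prop:front}. Put $v=\sqrt{dm}$ and $\eta(t)=\alpha_{t_1}/\alpha_t$. Choose $J_0\subseteq I$, ending at $t_1$, on which $1\le\eta\le2$ and $\mu_t\ge0.9\mu_{t_1}$. On $J_0$ we have $|\eta'|\asymp1$. The \emph{front} along a curve $\gamma$ is
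\[
 S_\gamma(t,u)=\big(1+e^{-\pi(u-\gamma(t))/\eta(t)}\big)^{-1}.
\]
Consider two atoms $a\pm b/2$, where the mass of the upper one is $e^{-\kappa}$ times that of the lower one. In the variable $u=\alpha_{t_1}by/\pi$, the posterior probability of the upper atom among these two is $S_\gamma$, with
\begin{equation}\label{eq:curve}
 \gamma(t)=\big(\alpha_{t_1}b\,a\,\mu_t+\kappa\,\eta(t)\big)/\pi .
\end{equation}

\textbf{Step 1 (the instance).} We construct $\sa$, $f$, curves $\gamma_1,\dots,\gamma_M$ and signs $e_1,\dots,e_M$ with the following properties on $J_0$:
\begin{enumerate}
\item[(F1)] $|H_f-\tilde H|\le Ce^{-22m}$ for all $u\in\R$, where $\tilde H=\sum_je_jS_{\gamma_j}$;
\item[(F2)] $|\gamma_j'|\asymp v$, $\gamma_{j+1}-\gamma_j\ge2$ and $\gamma_M-\gamma_1\le Cv/m$;
\item[(F3)] $M\ge cv/m^2$. Either $M=1$, or $M$ is even and $e_{2l-1}=-e_{2l}=\varsigma_l$, where the signs $\varsigma_l$ may be chosen freely.
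\end{enumerate}
Let $U_0$ and $U$ be the neighbourhoods, of radii $1$ and $6$, of the convex hull of $\bigcup_j\gamma_j(J_0)$. By (F2) their lengths are of order $v$. Let $Y$ be the interval $U$ expressed in the variable $y$.

Choose $C_2$ such that $\alpha_t\mu_tC_2^2\ge44$ on $J_0$, and put $N=\lfloor\sqrt d/(2C_2\sqrt m)\rfloor$.

\emph{Case $N<10$.} Here $d\le Cm$. Take two atoms with $a=0$, $b=\sqrt d$ and $\kappa=v$, and let $f$ be the indicator of the upper one. Then $H_f=S_\gamma$ with $\gamma=v\eta/\pi$, so (F1)--(F3) hold with $M=1$. We have $|Y|\asymp\sqrt m$, and $|y|\le C\sqrt m$ on $Y$. The lower atom has mass at least $1/2$, which gives (i).

\emph{Case $N\ge10$.} Here $N\asymp v/m$. Let $b=C_2\sqrt m$, and let $\sa$ be uniform on the atoms $ib$, $0\le i\le N$. Put $i_0=\lfloor N/2\rfloor$.
\begin{itemize}
\item If $N<100m$, let $f(ib)=\mathbf 1\{i\ge i_0\}$ and $M=1$.
\item Otherwise let $M=2\lfloor N/(100m)\rfloor$. Put $f((i_0+2l-2)b)=\varsigma_l$ for $1\le l\le M/2$, and $f=0$ elsewhere.
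\end{itemize}
The $e_j$ are the nonzero jumps of $f$ between consecutive atoms. The $\gamma_j$ are the curves \eqref{eq:curve} of those pairs of atoms, with $\kappa=0$ and midpoints $a\in[0.4Nb,0.6Nb]$. The curves have speed of order $b^2N\asymp v$ and spacing of order $m$. This gives (F2) and (F3).

For $m\ge m_0$ and $t\in J_0$ we have $Y\subseteq[0,\mu_tNb]$ and $|Y|\asymp Nb$. Every point of $Y$ is within $b$ of some $\mu_tib$. Hence $\sa_t\ge ce^{-Cb^2}/N$ on $Y$, which gives (i).

It remains to check (F1). Let $\pi_i$ be the posterior masses, and put
\[
 T_i=\sum_{j\ge i}\pi_j,\qquad r_i=\frac{\pi_i}{\pi_{i-1}},\qquad S_i=\frac{r_i}{1+r_i}.
\]
Summation by parts gives $|H_f-\tilde H|\le\sum_{i=1}^N|T_i-S_i|$. We have $r_{i+1}=qr_i$, where $q=e^{-\alpha_t\mu_tb^2}\le e^{-44m}$. If $r_i<\sqrt q$, both $T_i$ and $S_i$ are at most $2r_i$. If $r_i\ge1/\sqrt q$, both $1-T_i$ and $1-S_i$ are at most $2/r_i$. These indices contribute at most $C\sqrt q$ in total. At most one index $i$ remains. For it, the posterior mass outside $\{i-1,i\}$ is at most $4\sqrt q$, and hence so is $|T_i-S_i|$. This proves (F1).

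\textbf{Step 2 (narrowing the fronts).} From now on we use the variable $u$. For $\zeta\in U_0$, let $t(\zeta)\in J_0$ minimize $|\gamma_1(t)-\zeta|$, and put $\eta_\zeta=\eta(t(\zeta))$. By (F2),
\begin{equation}\label{eq:height}
 |\eta(t)-\eta_\zeta|\le\frac Cv|\gamma_1(t)-\zeta|\le C\Big(\frac{|\gamma_j(t)-\zeta|}v+\frac1m\Big)\qquad\text{for all }j\text{ and }t\in J_0 .
\end{equation}
The entire function $\Psi(z)=e^{6\ii mz-mz^2}\sinc^2(mz)$ satisfies
\begin{equation}\label{eq:Psi}
 |\Psi(a+\ii\beta)|\le\frac{C}{1+m^2a^2}\exp\big(m(-6\beta+2|\beta|+\beta^2-a^2)\big).
\end{equation}
Define an operator that acts in space only by
\[
 (\mathsf DF)(t,\zeta)=\frac1{2\ii}\int_{|u-\zeta|\le5}F(t,u)\,\Psi(u-\zeta-\ii\eta_\zeta)\,du,\qquad\zeta\in U_0 .
\]
Its kernel is at most $Ce^{20m}$. So is its norm, both from $L^2(U)$ to $L^2(U_0)$ and on bounded functions.

We compute $\mathsf D\tilde H$ by residues. In the strip $0\le\operatorname{Im}u\le5/2$, the only pole of $S_\gamma$ is $\gamma+\ii\eta$, with residue $\eta/\pi$. On the two boundary lines, $\pi\operatorname{Im}u/\eta$ stays at least $\pi/4$ away from the odd multiples of $\pi$. Therefore, on those lines,
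\[
 |S_\gamma-\mathbf 1\{\operatorname{Re}u>\gamma\}|\le Ce^{-|\operatorname{Re}u-\gamma|}.
\]
The curves are separated and the partial sums of the $e_j$ lie in $[-1,1]$, so $|\tilde H|\le C$ on both lines.

By \eqref{eq:Psi}, extending the integral to all of $\R$ changes it by at most $Ce^{-5m}$. On the upper line $\beta\in[1/2,3/2]$, so the integral along it is at most $Ce^{-m}$. Moving the contour and using (F1), we obtain, uniformly on $J_0\times U_0$,
\begin{equation}\label{eq:res}
 \mathsf DH_f=\Phi+O(e^{-m}),\qquad\Phi=\sum_je_j\Phi_j,\qquad
 \Phi_j(t,\zeta)=\eta(t)\,\Psi\big(\gamma_j(t)-\zeta+\ii(\eta(t)-\eta_\zeta)\big).
\end{equation}

Put $a=\gamma_j(t)-\zeta$ and $\beta=\eta(t)-\eta_\zeta\in[-1,1]$. By \eqref{eq:height} and $v^2\ge m$, the exponent in \eqref{eq:Psi} is at most
\[
 9m|\beta|-ma^2\le C+Cm|a|/v-ma^2\le C .
\]
If $|a|\le1/m$, then $|\beta|\le C/m$. In that case $m(a+\ii\beta)$ lies in a fixed compact rectangle on which $\sinc$ has no zero. Consequently
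\begin{equation}\label{eq:spike}
 |\Phi_j|\le\frac C{1+m^2(\gamma_j(t)-\zeta)^2},\qquad
 |\Phi_j|\ge c\quad\text{if }|\gamma_j(t)-\zeta|\le\frac1m .
\end{equation}
Within $1/m$ of $\gamma_j(t)$, the other curves contribute at most $C/m^2$. Hence, for $m\ge m_0$, every choice of signs and every $t\in J_0$,
\begin{equation}\label{eq:row}
 \int_{U_0}|\Phi(t,\zeta)|^2d\zeta\ge cM/m .
\end{equation}

\textbf{Step 3 (singular values).} Let $J$ be one of the intervals of length $\delta$, and regard kernels on $J\times U_0$ as integral operators. By \eqref{eq:spike} and (F2),
\[
 \int|\Phi_j|\,d\zeta\le\frac Cm,\qquad\int|\Phi_j|\,dt\le\frac C{mv},\qquad\|\Phi_j\|_{\mathrm{HS}}^2\le\frac{C\delta}m .
\]
Schur's test gives $\|\Phi_j\|_{\mathrm{op}}^2\le C/(m^2v)$. Hence the trace of any product $\Phi_{j_1}\Phi_{j_2}^*\Phi_{j_3}\Phi_{j_4}^*$ is at most $C\delta/(m^3v)$ in modulus.

Take the signs $\varsigma_l$ independent and uniform. In the expansion of $\operatorname{tr}(\Phi\Phi^*)^2$, at most $CM^2$ terms have nonzero mean. Average over $J$, fix signs for which this average does not exceed its mean, and apply Markov's inequality. For at least half of the intervals,
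\begin{equation}\label{eq:S4}
 \operatorname{tr}(\Phi\Phi^*)^2\le\frac{CM^2\delta}{m^3v}.
\end{equation}
We call these intervals hard. If $M=1$, there are no signs to choose and \eqref{eq:S4} holds for every $J$.

\textbf{Step 4 (conclusion).} Let $J$ be hard, let $E\subseteq J$ have measure at least $\delta/8$, and let $R$ have $K$ terms. We may assume $R\in L^2(E\times U)$, since otherwise the integral in (ii) is infinite. Let $\Pi$ be the orthogonal projection of $L^2(E)$ onto the square-integrable elements of the complex span of the $\phi_j$. It has rank at most $K$ and fixes $R$. It commutes with $\mathsf D$, because the two act on different variables.

All norms below are over $t\in E$. The quantity $\|\Pi\Phi\|_{\mathrm{HS}}^2$ is at most the sum of the $K$ largest squared singular values of $\Phi$ on $J\times U_0$. By Cauchy--Schwarz, \eqref{eq:S4} and \eqref{eq:row},
\[
 \|\Pi\Phi\|_{\mathrm{HS}}^2\le CM\sqrt{\frac{K\delta}{m^3v}},\qquad\|\Phi\|_{\mathrm{HS}}^2\ge\frac{cM\delta}m .
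\]
Suppose $K\le c\,\delta mv=c\,\delta\sqrt d\,m^{3/2}$ with $c$ small. Then, by (F3),
\[
 \|(1-\Pi)\Phi\|_{\mathrm{HS}}^2\ge\frac{cM\delta}m\ge\frac{c\,\delta v}{m^3}.
\]
The error term in \eqref{eq:res} has squared norm at most $C\delta ve^{-2m}$, which is negligible for $m\ge m_0$. Therefore
\[
 Ce^{40m}\int_E\int_U|H_f-R|^2\ge\|(1-\Pi)\mathsf DH_f\|_{\mathrm{HS}}^2\ge\frac{c\,\delta v}{m^3}.
\]
Since $|U|\asymp v$, this is (ii) for $m\ge m_0$. \qed

\section{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We prove the claim for every $H_f$ with $|f|\le1$, including vector-valued $f$. Let $F=H_f\mathbf 1_{I^+}$. By Proposition~\ref{prop:gevrey} and Lemma~\ref{lem:filter}, $\|W*F-H_f\|_{L^2(\rho_t)}\le Ce^{-m}$ for $t\in I$.

Take $\hat t$ from Proposition~\ref{prop:read} at level $4m$. Put $P=C\Delta(4m)$, with $C$ so large that
\[
 r<P/4,\qquad\rho_t\{|\hat t-t|>P/4\}\le e^{-4m}.
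\]
Let $\tilde F(\cdot,x)$ be the $P$-periodic function that agrees with $F(\cdot,x)$ on $[\hat t(x)-P/2,\hat t(x)+P/2)$.

If $|\hat t(x)-t|\le P/4$, then $\tilde F=F$ on $[t-r,t+r]$, and \eqref{eq:W} gives $|W*\tilde F-W*F|\le2e^{-2m}$ at $(t,x)$. In any case the difference is at most $22m$. Hence $\|W*\tilde F-H_f\|_{L^2(\rho_t)}\le Ce^{-m}$.

Finally, $W*\tilde F$ is a trigonometric polynomial in $t$ with frequencies $2\pi j/P\le3\Omega$, which do not depend on $p_0$, $f$ or $x$. It has at most $C\Omega P$ terms. Take $m=\lceil CL\rceil$.
\end{proof}

For the lower bounds, put $m=\lfloor c_1L\rfloor$ with a small constant $c_1$, and take $\eps_0$ so small that $m\ge m_0$. Choose $\delta\asymp\Delta(m)$ that is admissible in Proposition~\ref{prop:hide} and divides $|J_0|$. Let $p_0=\sa\oplus\sq\in\Pc$, with $\sq$ from that proposition and $\sa,f,Y$ from Proposition~\ref{prop:front}.

Write $x=y\ee+x'$ with $x'\perp\ee$. Then $\rho_t(x)=\sa_t(y)\sq_t'(x')$, where $\sq'_t$ is the marginal of $\sq_t$ on $\ee^\perp$. This factor is absent if $d=1$. By independence, the posterior mean of $f(X_0\cdot\ee)$ is the one-dimensional $H_f(t,y)$. Note that $\delta\sqrt d\,m^{3/2}\asymp K^*\ge cL^{3/2}$, so one additional term is negligible when $\eps_0$ is small.

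\begin{lemma}[Selecting a line]\label{lem:line}
If $\|F\|\le\eps$, there are a hard interval $J$, a set $E\subseteq J$ with $|E|\ge\delta/4$, and a point $x'\perp\ee$ such that
\[
 \frac1{\delta|Y|}\int_E\int_Y|F(t,y\ee+x')|^2\,dy\,dt\le e^{Cm}\eps^2 .
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:hide} passes to the marginals $\omega_J'$ and $\sq'_t$ on $\ee^\perp$. Put
\[
 E(x')=\{t\in J:\sq'_t(x')\ge e^{-m}\omega_J'(x')/2\}.
\]
By \eqref{eq:hide}, each $t\in J$ belongs to $E(x')$ with $\omega'_J$-probability at least $1/2$. Hence $|E(x')|\ge\delta/4$ with probability at least $1/3$.

Let $b_0$ be the infimum of the displayed average over all hard $J$ and all such $x'$, with $E=E(x')$. By Proposition~\ref{prop:front}(i), each hard interval contributes at least $\frac16e^{-m}e^{-Cm}\delta b_0$ to $\ell\|F\|^2$. There are at least $|J_0|/(2\delta)$ hard intervals. Thus $b_0<e^{Cm}\eps^2$, after enlarging $C$.
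\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $w=(3+f(x_0\cdot\ee))/4$, so that $H_f=4h^*-3$. Suppose that $R$ has $K$ terms and $\|h^*-R\|\le\eps$. On the line given by Lemma~\ref{lem:line}, the function $4R-3$ has $K+1$ terms, and its average squared distance from $H_f$ is at most $16e^{Cm}\eps^2$. This is less than $e^{-41m}$ when $c_1$ is small. By Proposition~\ref{prop:front}(ii), $K+1>c\,\delta\sqrt d\,m^{3/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:guid}]
Step 1 (score and guidance). The tilted law $q_0$ has the same support as $p_0$, so it belongs to $\Pc$. Let $s^q$ be its score. Then $g^*=s^q-s$. If $1/2\le w\le1$, the noised density of $q_0$ is at least $\rho_t/2$. Measuring each score against its own marginals, we obtain
\begin{equation}\label{eq:gs}
 \rank_{3\eps}(g^*)\le\rank_\eps(s^q)+\rank_\eps(s).
\end{equation}
Tweedie's formula reads $s=-x/\sigma_t^2+\alpha_t\sqrt d\,H_\iota$, with $\iota(x_0)=x_0/\sqrt d$. Apply the proof of Theorem~\ref{thm:main}(i) to $H_\iota$ at accuracy $c\eps/\sqrt d$. Since $\eps\le1/d$, this changes $L$ by a bounded factor, so $\rank_\eps(s)\le CK^*$. By \eqref{eq:gs}, the upper bound also holds for $g^*$. Again by \eqref{eq:gs}, both lower bounds follow once we prove the one for $g^*$ for all $\eps\le\min\{\eps_0,1/d\}$.

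Step 2 (lower bound for the guidance). Take $w=(3+\kappa f(x_0\cdot\ee))/4$ with $\kappa=\eps^{1/4}$. Then
\[
 \log h^*=\log(3/4)+\kappa H_f/3+O(\kappa^2).
\]
Suppose $\rank_\eps(g^*)\le K$. By Lemma~\ref{lem:line}, $\partial_y\log h^*$ is within $e^{Cm}\eps$ of a function with $K$ terms, in root mean square on $E\times Y$. Integrate in $y$ from the left end of $Y$. This adds one function of time, and it multiplies the error by at most $|Y|\le C\sqrt{m/\eps}$. Thus $H_f$ is within
\[
 C\big(\kappa+e^{Cm}\sqrt\eps/\kappa\big)\le e^{Cm}\eps^{1/4}
\]
of a function with $K+1$ terms. For small $c_1$, Proposition~\ref{prop:front}(ii) gives $K\ge cK^*$.

Step 3 (log-gradients of expansions). Take $w=(3+f(x_0\cdot\ee))/4$, and let $h>0$ have $K$ terms and satisfy $\|\nabla\log h-g^*\|\le\eps$. Apply Lemma~\ref{lem:line} to $\nabla\log(h/h^*)$. By Markov's inequality and Cauchy--Schwarz, there is $E'\subseteq E$ with $|E'|\ge\delta/8$ such that, for each $t\in E'$, the oscillation of $\log(h/h^*)$ over $Y$ is at most
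\[
 |Y|e^{Cm}\eps\le e^{Cm}\sqrt\eps\le1 .
\]
Let $a(t)$ be the value of $h^*/h$ at the left end of $Y$. On the selected line, $a(t)h$ has $K$ terms and is uniformly within $e^{Cm}\sqrt\eps$ of $h^*$ on $E'\times Y$. Proposition~\ref{prop:front}(ii), applied to $4a(t)h-3$, gives $K\ge cK^*$.
\end{proof}

\end{document}
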